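# On the Tails of the Profile Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

The quadratic expansion of a semiparametric profile likelihood justifies the chi-squared calibration of the likelihood ratio test at a fixed level. We study arbitrarily small levels. Our first setting is a class of likelihoods with point masses that includes the Cox, proportional odds and shared gamma frailty models, with bounded covariates, a compact Euclidean parameter set, a bounded cumulative hazard and subjects at risk at a finite horizon. Here the likelihood ratio has a null expectation that is at most polynomial in the sample size $n$, even if the parameter is not identifiable. At an identifiable interior point with nonsingular information, the critical values of the root of the likelihood ratio statistic exceed their nominal values by at most $O(n^{-1/2}\log n)$, simultaneously for all levels below $0.3$. They are accurate to $O(n^{-1/2})$ down to levels $e^{-cn}$. Under smoothness and boundedness conditions, both statements about critical values hold with error $O(n^{-1/6})$ for Cox regression with current status data. In both settings the test is Bahadur efficient at every fixed alternative.

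KEY WORDS: Bahadur efficiency, frailty model, large deviations, least favorable submodel, semiparametric model, Wilks' theorem.

## 1. INTRODUCTION

In a parametric model the likelihood ratio, Wald and score tests agree to first order, but they part company at small significance levels. A likelihood ratio is a change of measure. Outcomes that are $e^a$ times more likely under a given alternative have null probability at most $e^{-a}$, however large $a$ may be. A parabola fitted to the log likelihood has no such property.

Now let the parameter be $(\theta,\eta)$, with $\theta\in\mathbb R^d$ and $\eta$ infinite-dimensional, and let $\mathrm l_n(\theta,\eta)=\prod_i\mathrm l(\theta,\eta)(X_i)$ be the likelihood of a random sample. Put $\mathrm{pl}_n(\theta)=\sup_\eta \mathrm l_n(\theta,\eta)$, with maximizer $\hat\theta_n$. The hypothesis $\theta=\theta_0$ is tested by

$$\mathrm{LR}_n=\frac{\mathrm{pl}_n(\hat\theta_n)}{\mathrm{pl}_n(\theta_0)},\qquad r_n=(2\log \mathrm{LR}_n)^{1/2}.\tag{1.1}$$

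Murphy and Van der Vaart (1997, 2000) proved that $r_n^2$ is asymptotically chi-squared, by approximating it with a quadratic form in the efficient score. That approximation cannot describe the far tail. If $d=1$ and the efficient score is bounded and skewed, the ratio of the tail probability of the quadratic form at $x$ to the chi-squared tail probability tends to infinity for $n^{1/3}\ll x\ll n$ (Cramér's theorem; Petrov, 1975, Ch. VIII).

This paper asks whether the profile likelihood ratio behaves in the tails like its quadratic approximation or like a true likelihood ratio. Its numerator and denominator are suprema over infinite-dimensional sets, and often the functions being maximized are not densities at all. The following examples show the two difficulties.

*Example: Shared Gamma Frailty Model.* A group of $J$ subjects with covariates $Z_j$ shares a gamma frailty with mean one and variance $\sigma$. We observe censored times $Y_j$ and failure indicators $\Delta_j$, with sum $\Delta_\cdot$. The likelihood for a group is

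$$\prod_{j=1}^J\big(e^{b^TZ_j}\Lambda\{Y_j\}\big)^{\Delta_j}\prod_{0\le i<\Delta_\cdot}(1+i\sigma)\ \Big(1+\sigma\sum_j e^{b^TZ_j}\Lambda(0,Y_j]\Big)^{-1/\sigma-\Delta_\cdot}.\tag{1.2}$$

It contains the point masses of the cumulative hazard $\Lambda$. As soon as one failure is seen, it vanishes at the true, continuous $\Lambda$.

*Example: Cox Regression for Current Status Data.* We observe a covariate, an inspection time, and whether failure has occurred by that time. The likelihood is a density, but the cumulative hazard is estimated only at rate $n^{-1/3}$.

We show that the profile likelihood ratio behaves like a true one. Let $\chi_d$ be the length of a standard normal vector in $\mathbb R^d$, and let $P_0$ be the true distribution. Under the conditions of Section 3, for all $n$,

$$\mathrm P(\chi_d>y+\epsilon_n)\le P_0^n(r_n>y)\le \mathrm P(\chi_d>y-\epsilon_n),\qquad 1\le y\le c\sqrt n,\tag{1.3}$$

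$$P_0^n(r_n>y)\le \mathrm P(\chi_d>y-\epsilon_n'),\qquad 1\le y<\infty.\tag{1.4}$$

The range $y\ge1$ covers all levels below $0.3$. For the smooth, bounded likelihoods with point masses of Section 4, at an identifiable interior point with nonsingular information, $\epsilon_n=O(n^{-1/2})$ and $\epsilon_n'=O(n^{-1/2}\log n)$. For current status data, under the conditions of Section 5.2, both are $O(n^{-1/6})$.

Inequality (1.4) concerns samples that look nothing like $P_0$, and no expansion at $P_0$ can give it. For likelihoods with point masses it rests on the bound

$$\mathrm E_P\,\mathrm{LR}_n\le Cn^C,\qquad n\ge1.\tag{1.5}$$

This is the order found in a parametric model, although the number of fitted parameters is proportional to $n$. The bound needs neither identifiability nor positive information. It holds uniformly in $\theta_0$ and in the null distributions $P$ whose cumulative hazard stays away from its upper bound (Theorem 4.1).

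Three consequences follow.

**Corollary 1.1.** *If (1.3) holds, then $P_0^n(r_n^2>x)/\mathrm P(\chi_d^2>x)=1+O(\epsilon_n\sqrt x)$, uniformly for $1\le x\le\min(c^2n,\epsilon_n^{-2})$. If $\epsilon_n=O(n^{-1/2})$, the relative error tends to zero for all $1\le x=o(n)$.*

**Proof.** The hazard rate of $\chi_d$ at $y$ is at most a multiple of $1+y$. ∎

**Corollary 1.2.** *If (1.5) holds for every $P$ in a set of distributions, with $\theta_0$ the value of $\theta$ at $P$, then $\{\theta:\mathrm{pl}_n(\hat\theta_n)/\mathrm{pl}_n(\theta)\le Cn^C/\alpha\}$ has coverage at least $1-\alpha$ on this set, for all $n$ and $\alpha$.*

**Proof.** Apply Markov's inequality. ∎

For the third consequence, let $\mathcal P_0$ be the null hypothesis. Let $p_n$ be the exact $p$-value, that is, $\sup_{P\in\mathcal P_0}P^n(\mathrm{LR}_n\ge x)$ evaluated at the observed $x=\mathrm{LR}_n$. For an alternative $P_1$, put $K(P_1)=\inf_{P\in\mathcal P_0}P_1\log(dP_1/dP)$.

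**Corollary 1.3.** *Suppose that*

$$\sup_{P\in\mathcal P_0}\mathrm E_P\mathrm{LR}_n=e^{o(n)},\qquad \liminf_n n^{-1}\log\mathrm{LR}_n\ge K(P_1)\quad P_1\text{-a.s.}\tag{1.6}$$

*Then $-n^{-1}\log p_n\to K(P_1)$ almost surely under $P_1$, and no sequence of test statistics attains a larger exponent.*

**Proof.** Markov's inequality gives $p_n\le e^{o(n)}/\mathrm{LR}_n$. By the theorem of Raghavachari (1970), the exact $p$-values of any sequence of statistics satisfy $\limsup -n^{-1}\log p_n\le K(P_1)$ almost surely. ∎

In parametric models, Bahadur efficiency of the likelihood ratio is due to Bahadur (1967). Tail approximations by change of measure are developed by Woodroofe (1978) and Jensen (1995), and inequalities of the type (1.3) for the binomial distribution by Zubkov and Serov (2013). Large deviation optimality is also known for rank tests (Hájek, 1974) and for empirical likelihood with finitely many moment restrictions (Kitamura, 2001).

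For semiparametric profile likelihoods, Cheng and Kosorok (2008) and Andresen and Spokoiny (2014) bound the error of the quadratic approximation. Pierce and Bellio (2015) study higher-order adjustments in the Cox model. Wasserman, Ramdas and Balakrishnan (2020) obtain validity at all levels by splitting the sample, which changes the statistic and makes the test conservative. To our knowledge, (1.3)–(1.5) are new for semiparametric profile likelihoods, apart from (1.5) for Cox's partial likelihood, which follows from a martingale property.

Section 2 introduces the submodel on which the local argument is based. Section 3 proves (1.3)–(1.4) under general conditions. Section 4 verifies these conditions, and proves (1.5)–(1.6), for likelihoods with point masses. Section 5 treats the examples, and Section 6 discusses limitations.

We write $Pf=\int f\,dP$, $\mathbb P_n$ for the empirical measure, and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Events are *exponentially rare* if their $P_0^n$-probabilities are at most $Ce^{-cn}$. We abbreviate Van der Vaart and Wellner (1996) to VW.

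## 2. EXACT LEAST FAVORABLE SUBMODELS

A least favorable submodel is usually specified only through its score at $P_0$. A value of $r_n$ of order $\sqrt n$ is produced by samples that resemble a distribution at a fixed distance from $P_0$. We therefore need to specify the whole curve.

Let $A_0h$ denote the scores for the nuisance parameter at $(\theta_0,\eta_0)$. We call a submodel $Q_t=P_{\theta_0+t,\eta_t}$ through $P_0$ *exactly least favorable* if

$$Q_tA_0h=0\qquad\text{for all } h \text{ and all small } t.\tag{2.1}$$

Differentiation at $t=0$ shows that its score is the efficient score. The equation says that $\eta_0$ solves the population score equations when the null model is fitted to data from $Q_t$. This reverses the roles in the curve of Severini and Wong (1992), which is obtained by fitting the model with parameter $\theta_0+t$ to data from $P_0$.

*Example: Cox model.* With censored time $Y$ and covariate $Z$, equation (2.1) reads

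$$\frac{d\Lambda_t}{d\Lambda_0}(s)=\frac{Q_t\,e^{\theta_0^TZ}1_{Y\ge s}}{Q_t\,e^{(\theta_0+t)^TZ}1_{Y\ge s}}.$$

Its linearization in $t$ is the path used by Murphy and Van der Vaart (2000).

We insert this submodel in their sandwich argument. Let $T_t$ be one-to-one maps of the nuisance parameter, with $T_t\eta_0=\eta_t$ and $T_0$ the identity. Put

$$\lambda_t(\eta)=\log\mathrm l(\theta_0+t,T_t\eta)-\log\mathrm l(\theta_0,\eta),\qquad L_n(t)=\log\frac{\mathrm{pl}_n(\theta_0+t)}{\mathrm{pl}_n(\theta_0)}.$$

Let $\hat\eta_t$ maximize the likelihood at $\theta_0+t$. Provided $T_t\hat\eta_0$ and $T_t^{-1}\hat\eta_t$ belong to the parameter set,

$$n\mathbb P_n\lambda_t(\hat\eta_0)\le L_n(t)\le n\mathbb P_n\lambda_t(T_t^{-1}\hat\eta_t).\tag{2.2}$$

In our applications the point masses cancel in $\lambda_t(\eta)$, and $\lambda_t(\eta_0)=\log dQ_t/dP_0$. By (2.1), the map $\eta\mapsto Q_t\lambda_t(\eta)$ is stationary at $\eta_0$. Hence, under $Q_t$, we expect $L_n(t)$ to differ from the true log likelihood ratio of $Q_t$ by $|t|$ times $n$ times the squared error of the nuisance estimators. No term of order $n|t|^3$ appears. The next section takes this as its main condition.

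## 3. MAIN RESULT

Divide the observations into three blocks of nearly equal size. We say that a nonnegative random variable is *of size $D$ under $Q$* if it is bounded by $\Gamma_1+\Gamma_2+\Gamma_3$, where $\Gamma_b\ge0$ does not depend on the observations in block $b$ and $\mathrm E_Q\,e^{c\Gamma_b}\le e^{CD}$. For $D\ge1$, a sum of two variables of size $D$ is again of size $D$, with other constants.

Let $\theta_0$ be an interior point, and assume the following.

**(A1)** There are distributions $Q_t$, for $t$ near $0\in\mathbb R^d$, with $Q_0=P_0$. The function $\lambda_t=\log dQ_t/dP_0$ has four continuous derivatives in $t$, bounded uniformly in $(t,x)$, and $P_0\dot\lambda_0\dot\lambda_0^T$ is nonsingular.

**(A2)** For every $\delta>0$, the events $|\hat\theta_n-\theta_0|>\delta$ are exponentially rare.

**(A3)** Outside exponentially rare events, for all $t,t'$ in a fixed neighborhood of $0$,

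$$|L_n(t')-n\mathbb P_n\lambda_{t'}|\le C|t'|\big(\Gamma_{n,t}+n|t'-t|^2\big).\tag{3.1}$$

Here $\Gamma_{n,t}$ is of size $D_n$ under $Q_t$, uniformly in $t$, and $1\le D_n=o(\sqrt n)$.

In the examples, $D_n/n$ is the squared rate of the nuisance estimator. Thus $D_n=o(\sqrt n)$ is the familiar requirement of a rate faster than $n^{-1/4}$.

**Theorem 3.1.** *Under (A1)–(A3), inequality (1.3) holds with $\epsilon_n=CD_n/\sqrt n$. If also $\log\mathrm E_{P_0}\mathrm{LR}_n\le H_n$, then (1.4) holds with $\epsilon_n'=C(D_n+H_n+\log n)/\sqrt n$.*

**Proof.** After a linear change of $t$, we may assume that $P_0\dot\lambda_0\dot\lambda_0^T=I$. For (1.3) we may take $n$ large, because the range of $y$ is otherwise empty when $c$ is small.

*Step 1: the root of the parametric likelihood ratio.* Fix a small $\delta$. Let $G_n$ be the event that (3.1) holds, that $|\hat\theta_n-\theta_0|\le\delta$, and that the first three derivatives of $(\mathbb P_n-P_0)\lambda_t$ at $0$ have norm at most $\delta/8$. Its complement is exponentially rare.

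On $G_n$, the eigenvalues of $-\mathbb P_n\ddot\lambda_t$ lie in $[\frac12,2]$ for $|t|\le\delta$. So $\mathbb P_n\lambda_t$ has an interior maximizer $\tilde t$ in this ball, and $|\tilde t-t|\le2|\mathbb P_n\dot\lambda_t|$. Define

$$h_t=-2\int_0^1u\,\ddot\lambda_{ut}\,du,\qquad R=\sqrt n\,(\mathbb P_nh_{\tilde t})^{1/2}\,\tilde t .$$

Taylor's formula at $\tilde t$ gives $|R|^2=2n\mathbb P_n\lambda_{\tilde t}$.

Fix $|t|\le\delta$, and write $\mathbb G_n=\sqrt n(\mathbb P_n-Q_t)$ and $\mu=\sqrt n(Q_th_t)^{1/2}t$. Let $U$ be one plus the sum of the norms of $\mathbb G_n\dot\lambda_t$, $\mathbb G_n\ddot\lambda_t$, $\mathbb G_nh_t$ and $\mathbb G_n\dot h_t$. By Hoeffding's inequality, $U^2$ is of size $1$ under $Q_t$.

The following relations hold on $G_n$, with constants that do not depend on $t$ or $\delta$. First, $U/\sqrt n\le C\delta$ and $\sqrt n|\tilde t-t|\le2U$. Next,

$$\sqrt n(\tilde t-t)=-(Q_t\ddot\lambda_t)^{-1}\mathbb G_n\dot\lambda_t+O(U^2/\sqrt n),$$
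$$\mathbb P_nh_{\tilde t}=Q_th_t+n^{-1/2}\mathbb G_nh_t+Q_t\dot h_t(\tilde t-t)+O(U^2/n).$$

Substitution in the definition of $R$ gives

$$R=R^\circ+O(U^2/\sqrt n),\qquad R^\circ=\mu+\mathbb G_n\xi_t,\tag{3.2}$$

for a nonrandom function $\xi_t$ with $\|\xi_t-\dot\lambda_0\|_\infty\le C|t|$. Its covariance matrix under $Q_t$ is $\Sigma_t=I+O(|t|)$.

Both $2n\mathbb P_n(\lambda_{\tilde t}-\lambda_t)$ and $|R-\mu|^2$ equal $n|\tilde t-t|^2+O\big((|t|+U/\sqrt n)U^2\big)$. Hence, with $q(z)=\exp(\frac12|z-\mu|^2-\frac12|z|^2)$,

$$\frac{dP_0^n}{dQ_t^n}=q(R)\exp O\big((|t|+U/\sqrt n)U^2\big).\tag{3.3}$$

*Step 2: comparison with $r_n$.* Put $Y=\Gamma_{n,t}+U^2$. By (3.1), on $G_n$ and for $|t'|\le\delta$,

$$L_n(t')\le\tfrac12|R|^2-\tfrac n4|t'-\tilde t|^2+C|t'|\big(Y+n|t'-\tilde t|^2\big).$$

For $C\delta\le\frac18$, the right side is at most $\frac12|R|^2+C|\tilde t|Y+CY^2/n$. Also, $L_n(\tilde t)\ge\frac12|R|^2-C|\tilde t|Y$. Since $n|\tilde t|^2\le2|R|^2$, we obtain

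$$\big|r_n-|R|\big|\le CY/\sqrt n.\tag{3.4}$$

*Step 3: thin shells.* We use two known facts. For normalized sums of bounded independent, identically distributed vectors with covariance near $I$, the normal approximation has error $O(n^{-1/2})$ uniformly over convex sets (Bentkus, 2003). The points within distance $w$ of the boundary of a convex set form a difference of two convex sets, of standard normal measure at most $Cw$ (Bhattacharya and Ranga Rao, 1976, Section 3).

For a convex set $K$, let $\mathcal B_K$ be the event $\mathrm{dist}(R^\circ,\partial K)\le C_1U^2/\sqrt n$. Choose $C_1$ so large that $|R-R^\circ|+n^{-1/2}\le C_1U^2/\sqrt n$ on $G_n$. We claim that, for some $c_0>0$ independent of $\delta$,

$$\mathrm E_{Q_t}[e^{c_0Y};\mathcal B_K]\le e^{CD_n}n^{-1/2},\qquad \mathrm E_{Q_t}[e^{c_0U^2};\mathcal B_K]\le Cn^{-1/2}.\tag{3.5}$$

Indeed, let $Y\le Y_1+Y_2+Y_3$ as in the definition of size. Then $e^{2c_0Y}\le\sum_be^{6c_0Y_b}$. In the $b$th term, condition on the other two blocks and apply the two facts to block $b$. This gives

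$$\mathrm E_{Q_t}[e^{2c_0Y};\mathrm{dist}(R^\circ,\partial K)\le w]\le e^{CD_n}(w+n^{-1/2}).$$

On $\{j\le U^2<j+1\}$ we have $e^{c_0Y}\le e^{-c_0j}e^{2c_0Y}$. Take $w=C_1(j+1)/\sqrt n$ and sum over $j$. The second bound is proved in the same way.

Now fix $\delta$ so small that the $O$-term in (3.3) is at most $c_0U^2/2$ in absolute value. Then

$$dP_0^n/dQ_t^n=q(R)\big(1+O((|t|+n^{-1/2})e^{c_0U^2})\big)\quad\text{on }G_n.\tag{3.6}$$

For $|t|$ below a smaller constant, $Q_t^n(G_n^c)\le e^{Cn|t|}P_0^n(G_n^c)$ is exponentially small. On $G_n\setminus\mathcal B_K$, the point $R$ lies in $K$ exactly when $R^\circ$ does. Therefore

$$|Q_t^n(G_n,R\in K)-N(\mu,\Sigma_t)(K)|\le Cn^{-1/2}.\tag{3.7}$$

*Step 4: the tail of $R$.* Tile $\mathbb R^d$ by unit cubes. By the inverse function theorem, every cube center of norm at most $c_1\sqrt n$ is the vector $\mu$ of some $t$ with $|t|\le2|\mu|/\sqrt n$. Take $c_1$ so small that (3.7) applies. The remaining cubes have exponentially small probability, both for $R$ on $G_n$ under $P_0$ and for the standard normal law $\Phi$.

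Let $A$ be the part of a cube with center $\mu$ on which $|z|>y$, and let $a=\inf_A|z|$. Then $q(z)\le Ce^{-|z|^2/2}$ on $A$, and $|t|\le C(1+a)/\sqrt n$. The upper level sets of $q1_A$ are differences of convex sets, because $\log q$ is affine. So (3.7) yields

$$\mathrm E_{Q_t}[q(R);G_n,R\in A]=(1+O(|t|))\Phi(A)+O(n^{-1/2}e^{-a^2/2}).$$

Cut $A$ into spherical shells of width $n^{-1/2}$, and apply (3.5) with $K$ a ball. This shows that

$$\mathrm E_{Q_t}[q(R)e^{c_0U^2};G_n,R\in A]\le Ce^{-a^2/2}/(1+a),$$

and $\Phi(A)$ obeys the same bound. In view of (3.6),

$$|P_0^n(G_n,R\in A)-\Phi(A)|\le Cn^{-1/2}e^{-a^2/2}.$$

At most $C(1+y+j)^{d-1}$ cubes have $a\in[y+j,y+j+1)$. With $\rho(y)=(1+y)^{d-1}e^{-y^2/2}$, summation gives

$$|P_0^n(G_n,|R|>y)-\mathrm P(\chi_d>y)|\le Cn^{-1/2}\rho(y),\qquad 0\le y\le c\sqrt n.\tag{3.8}$$

Next, sum only over the cubes that meet one shell, and use (3.3), (3.4) and the first bound in (3.5). For $0\le y\le c_1\sqrt n/2$ and $u\ge0$, this gives

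$$P_0^n\Big(G_n,\ y\le|R|\le y+\tfrac1{\sqrt n},\ \big|r_n-|R|\big|\ge\tfrac u{\sqrt n}\Big)\le n^{-1/2}\rho(y)\,e^{CD_n-cu}.\tag{3.9}$$

*Step 5: conclusion.* Let $y\ge1$ and $y_\pm=y\pm C_2D_n/\sqrt n$, with $C_2$ large. Split the event $\{r_n>y,|R|\le y_-\}$ into shells of width $n^{-1/2}$, counted inward from $y_-$. On shell $j\ge0$, inequality (3.9) applies with $u=C_2D_n+j$, and $\rho$ is at most $\rho(y_-)e^{y(j+1)/\sqrt n}$. If $y/\sqrt n$ is small enough, the resulting series is geometric, with sum at most $Cn^{-1/2}\rho(y_-)$. The event $\{r_n\le y,|R|>y_+\}$ is treated likewise, counting outward. With (3.8), we get

$$\mathrm P(\chi_d>y_+)-Cn^{-1/2}\rho(y_+)\le P_0^n(r_n>y)\le \mathrm P(\chi_d>y_-)+Cn^{-1/2}\rho(y_-).$$

The exponentially small terms have been absorbed by reducing $c$. On $[\frac14,\infty)$, the density of $\chi_d$ is comparable to $\rho$. After reducing $c$ once more, the error terms are therefore covered by a further shift of $C/\sqrt n$. This proves (1.3).

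For $y\ge c\sqrt n$, Markov's inequality gives $P_0^n(r_n>y)\le e^{H_n-y^2/2}$. For $\epsilon\le y$ we have $\mathrm P(\chi_d>y-\epsilon)\ge c(1+y)^{-1}e^{-y^2/2+y\epsilon/2}$, and for $\epsilon>y$ this probability is one. Hence (1.4) holds as soon as $y\epsilon_n'/2\ge H_n+\log(C(1+y))$, which is true for the stated $\epsilon_n'$. ∎

## 4. LIKELIHOODS WITH POINT MASSES

Let $S=(0,\tau]$. Write $\|h\|_{BV}$ for the supremum norm plus the total variation of a function on $S$. For a signed measure $\mu$, put $\|\mu\|=\sup\{|\int h\,d\mu|:\|h\|_{BV}\le1\}$, and let $h\mu$ be the measure with density $h$ relative to $\mu$.

An observation $x$ determines a counting measure $N_x$ on $S$, of mass at most $J$, which marks its events. The likelihood is

$$\mathrm l(\beta,\Lambda)(x)=e^{m(\beta,\Lambda)(x)}\prod_s\Lambda\{s\}^{N_x\{s\}},\qquad m(\beta,\Lambda)(x)=\phi\Big(x,\beta,\int k(x,\beta,s)\,d\Lambda(s)\Big),\tag{4.1}$$

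where $k$ is vector-valued. It is maximized over $\beta=(\theta,\gamma)$ in a product $B$ of compact Euclidean sets, and over measures $\Lambda$ with $\Lambda(S)\le M$. The nuisance parameter is $\eta=(\gamma,\Lambda)$.

The derivative of $m$ in the direction $\mu$ is $-\int\omega\,d\mu$, where $\omega(\beta,\Lambda)(x,s)=-\partial_u\phi^Tk(x,\beta,s)$ and $u$ is the last argument of $\phi$. We write $W_P(\beta,\Lambda)=P\omega(\beta,\Lambda)$, which is a function on $S$. We write $PN$ for the mean of $N_x$, and $\mathbb N_n=\mathbb P_nN$.

The model $\mathcal P$ is a set of distributions, each with a parameter $(\beta,\Lambda)$. Here $\beta\in B$, and $\Lambda$ is continuous with full support and $\Lambda(S)\le2M$. Several members may share a parameter, for instance if they differ in their censoring distribution. The null hypothesis $\mathcal P_0$ consists of the members with $\theta=\theta_0$ and $\Lambda(S)\le M$. The members of larger mass serve only in the proofs.

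**(B1)** The function $\phi$ and each of its derivatives in $(\beta,u)$ exist everywhere and are uniformly bounded. The function $k$ and each of its derivatives in $\beta$ have uniformly bounded $BV$-norms in $s$. There is a bounded $V(x,s)$, nondecreasing and left-continuous in $s$, such that $|k(x,\beta,s')-k(x,\beta,s)|\le V(x,s')-V(x,s)$ for $s<s'$.

**(B2)** Let $P\in\mathcal P$ have parameter $(\beta,\Lambda)$. Let $\beta'\in B$, and let $v$ be bounded away from zero and infinity with $\int v\,d\Lambda\le2M$. Then

$$\exp\Big(m(\beta',v\Lambda)-m(\beta,\Lambda)+\int\log v\,dN\Big)\tag{4.2}$$

is the $P$-density of a member $P_{\beta',v}$ of $\mathcal P$ with parameter $(\beta',v\Lambda)$.

**(B3)** There are a bounded function $w$ and a number $\pi>0$ such that $Pw\ge2\pi$ for all $P\in\mathcal P$, and $\omega(\beta,\Lambda)(x,s)\ge w(x)$ whenever $\beta\in B$ and $\Lambda(S)\le2M$.

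**(B4)** At $P_0$, the point $\beta_0$ is interior and $\Lambda_0(S)<M$. The equality $(P_0)_{\beta,v}=P_0$ implies $\beta=\beta_0$ and $v=1$ almost everywhere. For $h\in BV$, the score $a^T\partial_\beta m+\int h\,dN-\int h\omega\,d\Lambda_0$ at $(\beta_0,\Lambda_0)$ vanishes $P_0$-almost surely only if $a=0$ and $h=0$ almost everywhere. Null sets on $S$ refer to $\Lambda_0$.

Condition (B2) says that (4.1) arises from a density by putting point masses in place of the hazard. Condition (B3) says that subjects remain at risk throughout $S$.

**Theorem 4.1.**

1. *Under (B1)–(B2), relation (1.6) holds for every $P_1\in\mathcal P$ with $\Lambda(S)\le M$.*
2. *Under (B1)–(B3), for every $M'<M$ there is a $C$ such that (1.5) holds for all $\theta_0$ and all $P\in\mathcal P_0$ with $\Lambda(S)\le M'$.*
3. *Under (B1)–(B4), conditions (A1)–(A3) hold with $D_n=1$. Hence (1.3)–(1.4) hold with $\epsilon_n=C/\sqrt n$ and $\epsilon_n'=C\log(2n)/\sqrt n$.*

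### 4.1. Preliminaries

Differentiating the integral of (4.2) with respect to $v$ shows that every $P\in\mathcal P$ satisfies, at its own parameter,

$$PN=W_P(\beta,\Lambda)\,\Lambda.\tag{4.3}$$

Suppose that (B3) holds and $\mathbb P_nw\ge\pi$. Then mass placed away from the events lowers the likelihood, so maximizers exist. For every $\beta$, a maximizer $\hat\Lambda$ satisfies

$$\mathbb N_n=\hat W\hat\Lambda,\qquad \hat W=W_{\mathbb P_n}(\beta,\hat\Lambda)+\nu.\tag{4.4}$$

The multiplier $\nu\in[0,J/M]$ vanishes unless $\hat\Lambda(S)=M$. In particular, $\hat W\ge\pi$ and $\|\hat W\|_{BV}\le C$. If $QN=W\Lambda^*$ with $W>0$, then

$$\hat\Lambda-\Lambda^*=\frac{\mathbb N_n-QN}{W}-\frac{\hat W-W}{W}\,\hat\Lambda.\tag{4.5}$$

Let $\mathcal F$ consist of the functions $m(\beta,\Lambda)$, $\partial_\gamma m(\beta,\Lambda)$, $\omega(\beta,\Lambda)(\cdot,s)$ and $N(I)$, for $\beta\in B$, $\Lambda(S)\le2M$, $s\in S$ and intervals $I$. Then

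$$\sup_{n,Q}\ \mathrm E_Q\sqrt n\,\|\mathbb P_n-Q\|_{\mathcal F}<\infty.\tag{4.6}$$

To see this, consider a bounded family that is Lipschitz in a bounded Euclidean parameter and of uniformly bounded variation in $s$. Cutting $S$ according to the mean variation shows that its $L_2(Q)$-covering numbers are polynomial, uniformly in $Q$. The functions $\int k\,d\Lambda$ lie in a multiple of the symmetric convex hull of such a family, which has a finite uniform entropy integral (VW, Theorem 2.6.9). Lipschitz transformations preserve this property, and (4.6) follows from VW, Theorem 2.14.1.

We also use the inequality of Bousquet (2002). If $|g|\le K$ and $Qg^2\le b^2$ for $g\in\mathcal G$, then $Z=n\|\mathbb P_n-Q\|_{\mathcal G}$ satisfies

$$\log\mathrm E_Qe^{u(Z-\mathrm EZ)}\le(nb^2+4K\,\mathrm EZ)\,u^2e^{2Ku},\qquad u\ge0.\tag{4.7}$$

**Lemma 4.2.** *For every $K$ there are $b>0$ and $C$ with the following properties, for all $n$ and $Q$.*

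*(a) If $|g|\le K$ and $Qg^2\le b^2$ on $\mathcal G$, and $\mathrm E_Q\sqrt n\|\mathbb P_n-Q\|_{\mathcal G}\le K$, then $\mathrm E_Q\exp(n\|\mathbb P_n-Q\|^2_{\mathcal G})\le C$.*

*(b) Let $\kappa(x,x')$ have mean zero in each argument, with $|\kappa|\le K$ and $\sup_{x'}Q\kappa(\cdot,x')^2\le b^2$. If $I,I'\subset\{1,\dots,n\}$ are equal or disjoint, then $\mathrm E_Q\exp|n^{-1}\sum_{i\in I,j\in I'}\kappa(X_i,X_j)|\le C$.*

**Proof.** (a) We have $Z\le2Kn$, so we may take $n$ large. For $0\le z\le2Kn$, choose $u=4z/n$ in (4.7). For small $b$, this gives $Q^n(Z>\mathrm EZ+z)\le e^{-3z^2/n}$. Now use $Z^2/n\le2K^2+2(Z-\mathrm EZ)_+^2/n$.

(b) The diagonal contributes at most $K$. If $I=I'$, the off-diagonal sum is four times the average, over random subsets $I_1\subset I$, of the sum over $I_1\times(I\setminus I_1)$. By Jensen's inequality it suffices to treat disjoint sets and the kernel $4\kappa$.

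Condition on the observations in $I'$, and put $\bar\kappa=n^{-1}\sum_{j\in I'}\kappa(\cdot,X_j)$. For either sign of the sum, the conditional exponential moment is at most $\exp(16e^{4K}nQ\bar\kappa^2)$. The variable $(nQ\bar\kappa^2)^{1/2}$ has mean at most $b$ and bounded differences $2b/\sqrt n$. It therefore exceeds $b+z$ with probability at most $e^{-z^2/(2b^2)}$. This suffices for small $b$. ∎

### 4.2. Comparison with Histograms

Let $P_*\in\mathcal P$ have parameter $(\beta_*,\Lambda_*)$. For a cell $S_j=(s_{j-1},s_j]$, put $o_j(x)=V(x,s_j)-V(x,s_{j-1}+)$. The function $s\mapsto P_*V(\cdot,s)+\Lambda_*(0,s]$ is bounded, nondecreasing and left-continuous. So for every $\varepsilon\in(0,1)$ there is a partition into at most $C/\varepsilon$ cells with

$$P_*o_j\le\varepsilon,\qquad 0<\Lambda_*(S_j)\le\varepsilon,\qquad \textstyle\sum_jo_j\le C.\tag{4.8}$$

Because $m$ is bounded, there is a constant $C_3$ such that $\mathrm{LR}_n\le e^{C_3n}$ for every sample.

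**Lemma 4.3.** *Assume (B1)–(B2), and let $B'\subset B$ be compact. For every $\varepsilon>0$ there is an $L$ with the following property. For each $P_*\in\mathcal P$ with $\Lambda_*(S)\le M$, there are at most $L$ members $P_l$, with $\beta\in B'$ and $\Lambda(S)\le M$, such that*

$$\frac{\sup_{\beta\in B',\Lambda}\mathrm l_n(\beta,\Lambda)}{\sup_\Lambda\mathrm l_n(\beta_*,\Lambda)}\le e^{n\varepsilon}\max_l\frac{dP_l^n}{dP_*^n}$$

*outside an event of $P_*^n$-probability at most $Le^{-(C_3+1)n}$.*

**Proof.** Use (4.8) with a number $\varepsilon'$ much smaller than $\varepsilon$. By Chernoff's bound, the event $\max_j\mathbb P_no_j>\varepsilon$ then has the stated probability. Work on its complement.

Given $\Lambda$, let $\bar\Lambda$ be $\Lambda_*$ rescaled on each cell to have the cell masses of $\Lambda$. Let $\Lambda^\circ$ be $\Lambda$ rescaled to have the cell masses of $\Lambda_*$, and equal to $\Lambda_*$ on cells where $\Lambda$ vanishes. Measures with equal cell masses give values of $\mathbb P_nm$ within $C\varepsilon$. Hence, if $\mathrm l_n(\beta,\Lambda)>0$,

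$$\frac1n\log\frac{\mathrm l_n(\beta,\Lambda)}{\mathrm l_n(\beta_*,\Lambda^\circ)}\le\mathbb P_n\big(m(\beta,\bar\Lambda)-m(\beta_*,\Lambda_*)\big)+\sum_j\mathbb N_n(S_j)\log\frac{\Lambda(S_j)}{\Lambda_*(S_j)}+C\varepsilon.$$

The pair of $\beta$ and the vector of cell masses ranges over a compact Euclidean set. This set has a finite subset, with strictly positive masses, such that every point is within $\ell_1$-distance $\varepsilon$ of a member whose masses are at least $e^{-\varepsilon}$ times its own. Passing to that member increases the bound by at most $C\varepsilon$. It also turns the first two terms into $\mathbb P_n\log(dP_l/dP_*)$, by (B2). Finally, rescale $\varepsilon$. ∎

**Proof of Theorem 4.1(1).** Take $B'=B$ and $P_*\in\mathcal P_0$. Then $\mathrm E_{P_*}\mathrm{LR}_n\le Le^{n\varepsilon}+Le^{-n}$, which is the first part of (1.6).

Next take $P_*=P_1$ and $B'=\{\beta\in B:\theta=\theta_0\}$. The Borel–Cantelli lemma and the strong law give $\limsup -n^{-1}\log\mathrm{LR}_n\le\varepsilon-K(P_1)$ almost surely. ∎

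### 4.3. The Polynomial Bound

The infinite-dimensional supremum will be reduced to finitely many cell masses, their number not depending on $n$. Once these masses are given, the shape within the cells is determined by a contraction. A related reduction is used by Bolthausen (1987) for degenerate Laplace integrals.

**Proof of Theorem 4.1(2).** Let $P_0\in\mathcal P_0$ have $\Lambda_0(S)\le M'$. Take the partition (4.8) for $P_0$ and a small $\varepsilon$. Constants do not depend on $P_0$, and they depend on $\varepsilon$ only where indicated.

*Step 1: matching the null hazard to the event counts.* Let $C_4$ be an upper bound for $\omega$, and put $n_j=\mathbb N_n(S_j)$. Call a cell crowded if $n_j>3C_4\Lambda_0(S_j)$. Let $A$ be the event that $\mathbb P_nw\ge\pi$ and that the crowded cells have total $\mathbb N_n$-mass at most $\varepsilon$. We first show that $\mathrm E_{P_0}[\mathrm{LR}_n;A^c]\le C_\varepsilon$.

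The event $\mathbb P_nw<\pi$ has probability at most $e^{-cn}$ under every member of $\mathcal P$. Its contribution is thus bounded, by Lemma 4.3.

Suppose next that the union of the crowded cells is a given set $O$, with $\mathbb N_n(O)>\varepsilon$. Obtain $P^O\in\mathcal P_0$ by multiplying $\Lambda_0$ on $O$ by $1+u$, where $u=\min(1,M/M'-1)$. Then

$$\mathbb P_n\log(dP^O/dP_0)\ge\mathbb N_n(O)\log(1+u)-C_4u\Lambda_0(O)\ge u\varepsilon/3.$$

These samples contribute at most $e^{-nu\varepsilon/3}\mathrm E_{P^O}\mathrm{LR}_n$. This is bounded by part 1, and there are at most $C_\varepsilon$ sets $O$.

On $A$, rescale $\Lambda_0$ on each cell so that its mass becomes the point of $[n_j/(3C_4),\,n_j/\pi]$ nearest to $\Lambda_0(S_j)$. Call the result $\Lambda'$, and let $P'$ be the corresponding distribution. The derivative of the average log likelihood with respect to a cell mass $z$ lies between $n_j/z-C_4$ and $n_j/z-\pi$. Therefore $dP'^n/dP_0^n\ge1$.

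The crowded cells have total $\Lambda'$-mass at most $C\varepsilon$. So $\Lambda'(S)\le M$ for small $\varepsilon$, and $\Lambda'(S_j)\le C\varepsilon$. By (4.3), an observation has an event in a crowded cell with $P'$-probability at most $C\varepsilon$. For all other observations $dP'/dP_0\le C$. Hence $P'o_j\le C\varepsilon$.

There are at most $(Jn+1)^{C/\varepsilon}$ vectors $(n_j)$. We may therefore fix one, rename $P'$ as $P_0$, and bound the expectation of $\mathrm{LR}_n$ over the samples with

$$\mathbb P_nw\ge\pi,\qquad \pi\Lambda_0(S_j)\le\mathbb N_n(S_j)\le3C_4\Lambda_0(S_j)\quad\text{for all }j.\tag{4.9}$$

Cells with $n_j=0$ carry no events and no mass of $\Lambda_0$ or $\hat\Lambda$, and we delete them. Formulas (4.2)–(4.3) and condition (B3) remain valid, by continuity. By (4.4) and (4.9), the maximum likelihood estimator $(\hat\beta,\hat\Lambda)$ has ratios $a_j=\hat\Lambda(S_j)/\Lambda_0(S_j)$ in an interval $[c_5,C_5]$ that does not depend on $\varepsilon$.

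*Step 2: a finite-dimensional family.* Let $\Pi$ denote cellwise averaging under $\Lambda_0$. Let $\Xi$ be the set of pairs $\xi=(\beta,\bar v)$ such that $\beta\in B$, the function $\bar v$ is constant on cells with values in $[c_5/2,2C_5]$, and $\int\bar v\,d\Lambda_0\le2M$.

Consider functions $v$ with $\Pi v=\bar v$ and $\|v-\bar v\|_\infty\le c_5/4$. For such $v$, put

$$Q=(P_0)_{\beta,v},\qquad W=W_Q(\beta,v\Lambda_0),\qquad W^0=W_Q(\beta_0,\Lambda_0).$$

The function $vW-W^0$ is constant on cells if and only if

$$v=\bar v+\frac{(I-\Pi)\big[W^0-v\,(I-\Pi)W\big]}{\Pi W}.\tag{4.10}$$

Here $W\ge2\pi$ and $dQ/dP_0\le C$. The variations of $W$ and $W^0$ on $S_j$ are at most $CP_0o_j\le C\varepsilon$. Replacing $v$ by $v'$ changes $W$ and $W^0$ by functions bounded by $C\|v-v'\|_\infty$, whose variation on each cell is at most $C\varepsilon\|v-v'\|_\infty$.

For small $\varepsilon$, the right side of (4.10) is thus a contraction of this set of functions. Its fixed point $v_\xi$ is Lipschitz in $\xi$ for the supremum norm, and $\|v_\xi-\bar v\|_\infty\le C\varepsilon$. On $S_j$ it has the form $(W^0+\text{const})/W$, so its variation there is at most $CP_0o_j$. Write $Q_\xi$ for the corresponding $Q$.

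*Step 3: a pointwise bound.* Fix a sample satisfying (4.9), and take $\beta=\hat\beta$. The map

$$\bar v\mapsto\Big(\frac{\bar v_j}{\Lambda_0(S_j)}\int_{S_j}v_\xi^{-1}\,d\hat\Lambda\Big)_j$$

is continuous and sends the box $\prod_j[a_j/2,2a_j]$ into itself. By Brouwer's theorem it has a fixed point. For the corresponding $v=v_\xi$ and $Q=Q_\xi$, the measure $\mu=v^{-1}\hat\Lambda-\Lambda_0$ gives mass zero to every cell.

Let $[\mu]$ be the supremum of $|\mu(I)|$ over intervals contained in a single cell. Then $|\int f\,d\mu|$ is at most $[\mu]$ times the sum of the variations of $f$ on the cells. In particular, $|\int k\,d\mu|+|\int vk\,d\mu|\le C[\mu]$. Since $(\beta_0,\Lambda_0+\mu)$ is a permitted null parameter, Taylor's formula gives

$$\begin{aligned}\frac1n\log\mathrm{LR}_n&\le\mathbb P_n\Big[m\big(\hat\beta,v(\Lambda_0+\mu)\big)-m(\beta_0,\Lambda_0+\mu)+\int\log v\,dN\Big]\\&\le\mathbb P_n\log\frac{dQ}{dP_0}+\int\mathbb P_n\zeta\,d\mu+C[\mu]^2,\end{aligned}\tag{4.11}$$

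where $\zeta=(I-\Pi)\big[\omega(\beta_0,\Lambda_0)-v\,\omega(\hat\beta,v\Lambda_0)\big]$. By (4.10), $Q\zeta(\cdot,s)=0$ for all $s$. Moreover, $|\zeta(x,s)|\le C(o_j(x)+P_0o_j)$ on $S_j$.

Let $\mathcal G_\xi$ consist of the functions $\zeta(\cdot,s)$ and $N(I)$, for intervals $I$ within single cells. This class is uniformly bounded, satisfies (4.6), and has $Qg^2\le C\varepsilon$. Put $Z_1=\|\mathbb P_n-Q\|_{\mathcal G_\xi}$ and $Z_2=\|\mathbb P_n-Q\|_{\mathcal F}$. By (4.5),

$$\mu=\frac{\mathbb N_n-QN}{vW}-\frac{\hat W-W}{W}(\Lambda_0+\mu).\tag{4.12}$$

We have $\|\hat W-\nu-W\|_\infty\le C(Z_2+[\mu])$. The multiplier obeys the same bound, because

$$\nu M=(\mathbb N_n-QN)(S)-\int(\hat W-\nu-W)\,d\hat\Lambda-\int vW\,d\mu.$$

Every cell has $(\Lambda_0+\mu)$-mass at most $C\varepsilon$. So (4.12) gives $[\mu]\le CZ_1+C\varepsilon(Z_2+[\mu])$, whence $[\mu]\le C(Z_1+\varepsilon Z_2)$. Inserting (4.12) in (4.11), we find

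$$\frac1n\log\mathrm{LR}_n\le\mathbb P_n\log\frac{dQ_\xi}{dP_0}+\Big|\iint\kappa\,d(\mathbb P_n-Q_\xi)^{\otimes2}\Big|+C(Z_1^2+Z_1Z_2+\varepsilon^2Z_2^2),\tag{4.13}$$

where $\kappa(x,x')=\int\zeta(x',s)(vW)^{-1}(s)\,dN_x(s)$. This kernel is bounded, and

$$Q\kappa(\cdot,x')^2\le C\sum_j\Lambda_0(S_j)\big(o_j(x')+P_0o_j\big)\le C\varepsilon.$$

It has mean zero in $x'$. Centering it in $x$ changes neither the double integral nor the order of these bounds.

*Step 4: integration.* For every sample, the right side of (4.13) is Lipschitz in $\xi\in\Xi$, with constant $C_\varepsilon$. We may thus take $\xi$ from a fixed $1/n$-net of $\Xi$, at the cost of a bounded factor in $\mathrm{LR}_n$. The net has polynomial cardinality.

For each point of the net, the first term in (4.13) changes the measure from $P_0^n$ to $Q_\xi^n$. By Lemma 4.2(a), applied to a small multiple of $\mathcal F$, there is a $c_6>0$ with $\mathrm E_{Q_\xi}\exp(3c_6nZ_2^2)\le C$. For small $\varepsilon$, the last term of (4.13) is at most $C_6Z_1^2+c_6Z_2^2$, with $C_6$ independent of $\varepsilon$.

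Now fix $\varepsilon$ so small that Lemma 4.2 applies to $(3C_6)^{1/2}\mathcal G_\xi$ and to three times the centered kernel. By Hölder's inequality, each point of the net contributes a bounded amount. This proves (1.5). ∎

### 4.4. The Local Conditions

The consistency and Fredholm arguments below follow Murphy (1994, 1995) and Parner (1998).

**Proof of Theorem 4.1(3).** *Consistency.* Suppose that $\mathbb P_nw\ge\pi$ and $\|\mathbb P_n-P_0\|_{\mathcal F}\le\delta$. By (4.6)–(4.7), the exceptions are exponentially rare. The measure $\tilde\Lambda=\mathbb N_n/W_0$, with $W_0=W_{P_0}(\beta_0,\Lambda_0)$, satisfies $\|\tilde\Lambda-\Lambda_0\|\le C\delta$.

Let $(\beta,\hat\Lambda)$ maximize the likelihood, either globally or for a fixed $\theta$ within $\delta$ of $\theta_0$. By (4.4), $\hat\Lambda=v\tilde\Lambda$ with $v=W_0/\hat W\ge c$ and $\|v\|_{BV}\le C$. Comparison with $(\theta_0,\gamma_0,\tilde\Lambda)$ or $(\theta,\gamma_0,\tilde\Lambda)$, respectively, gives

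$$-C\delta\le\mathbb P_n\Big[m(\beta,v\tilde\Lambda)-m(\beta_0,\tilde\Lambda)+\int\log v\,dN\Big]\le P_0\log\frac{d(P_0)_{\beta,v}}{dP_0}+C\delta.$$

By Helly's theorem and (B4), $|\beta-\beta_0|+\|\hat\Lambda-\Lambda_0\|\to0$ as $\delta\to0$, uniformly over such samples. This proves (A2). From now on we work on this event with $\delta$ small, so that the maximizers are interior.

*The submodel.* Let $d^2m$ be the second derivative of $m$ in $\eta$ at $(\beta_0,\Lambda_0)$. Define an operator $\mathcal I$ on pairs $(a,h)$, with $a$ of the dimension of $\gamma$ and $h\in BV$, by

$$\langle\mathcal I(a,h),(a',\mu)\rangle=\int W_0h\,d\mu-P_0\,d^2m\big((a,h\Lambda_0),(a',\mu)\big).$$

It differs from the invertible map $(a,h)\mapsto(a,W_0h)$ by a term of norm at most $C(|a|+\int|h|\,d\Lambda_0)$. This difference is compact, by Helly's theorem.

The quantity $\langle\mathcal I(a,h),(a,h\Lambda_0)\rangle$ is the variance of the corresponding score. So if $\mathcal I(a,h)=0$, then (B4) gives $a=0$ and $h=0$ almost everywhere. The compact term then vanishes, and hence $W_0h\equiv0$. By the Fredholm alternative, $\mathcal I$ has a bounded inverse.

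With $\beta=(\theta_0+t,\gamma)$ and $Q=(P_0)_{\beta,v}$, equation (2.1) becomes

$$Q\big[\partial_\gamma m(\beta_0,\Lambda_0)-\partial_\gamma m(\beta,v\Lambda_0)\big]=0,\qquad vW_Q(\beta,v\Lambda_0)-W_Q(\beta_0,\Lambda_0)=0.\tag{4.14}$$

The left sides are smooth in $(t,\gamma,v)$, with $v\in BV$. Their derivative in $(\gamma,v)$ at $(0,\gamma_0,1)$ is $\mathcal I$. The implicit function theorem gives a smooth solution $(\gamma_t,v_t)$, and hence $\beta_t$, $\eta_t=(\gamma_t,v_t\Lambda_0)$ and $Q_t$. Condition (A1) follows from (B1) and (B4).

*The rate.* Consider the score map

$$\Psi_P(\theta,\eta)(a,h)=P\Big[a^T\partial_\gamma m+\int h\,dN-\int h\omega\,d\Lambda\Big],$$

normed by the supremum over $|a|+\|h\|_{BV}\le1$. Both $\Psi_{Q_t}(\theta_0+t,\eta_t)$ and $\Psi_{Q_t}(\theta_0,\eta_0)$ vanish. Their empirical versions vanish at $\hat\eta_t$ and $\hat\eta_0$, and $\|\Psi_{\mathbb P_n}-\Psi_{Q_t}\|\le C\|\mathbb P_n-Q_t\|_{\mathcal F}$.

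The derivative of $\Psi_{P_0}$ in $\eta$ at the true parameter is $(a',\mu)\mapsto-\langle\mathcal I\,\cdot\,,(a',\mu)\rangle$. This has norm at least $c(|a'|+\|\mu\|)$, because $\mathcal I$ is invertible. By (B1), the derivative of $\Psi_{Q_t}(\theta,\eta)$ is continuous in $(t,\theta,\eta)$ in operator norm. Consequently, for small $t$,

$$\|\hat\eta_0-\eta_0\|+\|\hat\eta_t-\eta_t\|\le C\|\mathbb P_n-Q_t\|_{\mathcal F}.\tag{4.15}$$

*The sandwich.* Apply (2.2) with $T_t(\gamma,\Lambda)=(\gamma+\gamma_t-\gamma_0,v_t\Lambda)$. The function $\lambda_t(\eta)$ is smooth and vanishes identically at $t=0$. So its second derivative in $\eta$ is $O(|t|)$, and its first derivative at $\eta_0$ has the form

$$(a,\mu)\mapsto\sum_{i=1}^dt_i\Big(a^Tb_{i,t}+\int\zeta_{i,t}\,d\mu\Big).$$

Here $b_{i,t}(x)$ and $\zeta_{i,t}(x,\cdot)\in BV$ are bounded and Lipschitz in $t$, uniformly in $x$. We add these functions to $\mathcal F$, which preserves (4.6). By (4.14), the first derivative has $Q_t$-mean zero.

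Put $W_t=W_{Q_t}(\beta_0,\Lambda_0)$. By (4.5), (4.14) and (4.15), both $\hat\Lambda_0-\Lambda_0$ and $v_t^{-1}\hat\Lambda_t-\Lambda_0$ equal $(\mathbb N_n-Q_tN)/W_t$, up to a measure of total variation at most $C\|\mathbb P_n-Q_t\|_{\mathcal F}$. Expanding both sides of (2.2), we obtain

$$|L_n(t)-n\mathbb P_n\lambda_t|\le C|t|\,\Gamma_{n,t},\qquad \Gamma_{n,t}=n\|\mathbb P_n-Q_t\|^2_{\mathcal F}+n\sum_i|A_i(t)|,$$

where

$$A_i(t)=\int\frac{(\mathbb P_n-Q_t)\zeta_{i,t}}{W_t}\,d(\mathbb N_n-Q_tN).$$

Replacing $t$ by $t'$ changes the integrand by $O(|t'-t|)$ in $BV$-norm, and the integrating measure by $O(|t'-t|)$ in total variation. It follows that $\Gamma_{n,t'}\le C(\Gamma_{n,t}+n|t'-t|^2)$, which gives (3.1).

Finally, split $\mathbb P_n-Q_t$ into its three block sums. This bounds $\Gamma_{n,t}$ by a fixed number of terms, each involving at most two blocks. Lemma 4.2, applied to small multiples of $\mathcal F$ and of the bounded kernels in $A_i(t)$, gives each term a bounded exponential moment. Thus $\Gamma_{n,t}$ is of size $1$. The last assertion follows from part 2 and Theorem 3.1. ∎

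## 5. EXAMPLES

### 5.1. Frailty, Proportional Odds and Cox Models

Consider (1.2) with $J\ge2$, uniformly bounded covariates, and $\beta=(b,\sigma)$ in a compact rectangle on which $\sigma>0$. Any subvector of $\beta$ may serve as $\theta$. Censoring is independent of the failure times given the covariates, and follow-up ends at $\tau$. The conditional probability that no member is censored before $\tau$ is bounded below by a fixed positive constant.

We take $k=\sum_je^{b^TZ_j}1_{s\le Y_j}$ and $V=C\sum_j1_{s>Y_j}$. After a smooth cutoff outside the relevant compact range, (B1) holds, and (B2) is the usual formula for the density. Since

$$\omega=\frac{1+\sigma\Delta_\cdot}{1+\sigma\int k\,d\Lambda}\,k\ge c\,1_{Y_1=\tau},$$

condition (B3) holds too.

For (B4), let $\beta_0$ be interior, $\Lambda_0(S)<M$ and $\mathrm{cov}\,Z_1$ nonsingular. The distribution of the data determines the joint survival function of the first two members, given the covariates, on $[0,\tau)^2$. If its margins are $e^{-x}$ and $e^{-y}$, its logarithm is $-\sigma^{-1}\log(e^{\sigma x}+e^{\sigma y}-1)$. For $x,y>0$ this has a strictly positive derivative in $\sigma$, by strict convexity of $z\log z$. So $\sigma$, and then $e^{b^TZ_1}\Lambda(0,s]$, are smooth functions of survival probabilities. They determine $b$ and $\Lambda$, which proves identifiability. A score that vanishes leaves these probabilities unchanged to first order, which proves nonsingularity in the same way.

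The proportional odds model is the case $J=1$ with $\sigma=1$ fixed. The Cox model has $J=1$ and $\phi=\Delta b^TZ-u$. Both are covered by the same verification. Parts 1 and 2 of Theorem 4.1 also apply to the univariate frailty model with unknown $\sigma$. This includes $b=0$, where $\sigma$ is not identifiable.

For the Cox model, the bound on $\Lambda(S)$ is not needed for (1.3)–(1.4). If $M$ is large, Breslow's estimator has mass below $M$ for all $b\in B$, outside exponentially rare events. So (A1)–(A3) hold for the ordinary partial likelihood. For fixed $b$, its ratio to the partial likelihood at $b_0$ is the terminal value of a nonnegative local martingale, and has mean at most one. Its logarithm is $Cn$-Lipschitz in $b$, and a $1/n$-net gives $H_n=O(\log n)$.

### 5.2. The Proportional Hazards Model for Current Status Data

We observe $(Y,\Delta,Z)$, with $Y$ in a compact interval and $Z$ bounded by a fixed constant. With $\alpha=\log\Lambda$, the log likelihood is $\psi(\Delta,\theta^TZ+\alpha(Y))$, where $\psi(1,u)=\log(1-\exp(-e^u))$ and $\psi(0,u)=-e^u$. Both functions have strictly negative second derivatives. We maximize over $\theta$ in a compact set and over nondecreasing $\alpha$ with values in $[-M,M]$. The distribution of $(Y,Z)$ is arbitrary.

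**Theorem 5.1.** *In this model, $\sup_{P\in\mathcal P_0}\log\mathrm E_P\mathrm{LR}_n\le Cn^{1/3}$, and (1.6) holds at every alternative. Suppose in addition that:*

- *$\theta_0$ is interior and $\mathrm E\,\mathrm{cov}(Z\mid Y)$ is nonsingular;*
- *$\alpha_0$ has values in $(-M,M)$ and a continuous, positive derivative;*
- *the law of $Z$ given $Y=y$ is Lipschitz in $y$ for the bounded Lipschitz metric.*

*Then (1.3)–(1.4) hold with $\epsilon_n=\epsilon'_n=Cn^{-1/6}$.*

**Proof.** Bounded monotone functions have $L_2$ bracketing entropy $O(1/\varepsilon)$ under every distribution (VW, Theorem 2.7.5). For a uniformly bounded class with such entropy, let $\mathcal Z(r)$ be the supremum of $n|(\mathbb P_n-Q)f|$ over the members with $L_2(Q)$-norm at most $Cr$. By VW, Lemma 3.4.2, $\mathrm E\mathcal Z(r)\le C\sqrt{nr}$ for $r\ge n^{-1/3}$. Hence (4.7) gives

$$\log\mathrm E_Qe^{u\mathcal Z(r)}\le C\big(u\sqrt{nr}+u^2nr^2\big),\qquad 0\le u\le1,\quad r\ge n^{-1/3}.\tag{5.1}$$

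Write $\|\cdot\|_2$ for the $L_2$-norm under the law of $Y$.

*Global bounds.* We combine covering with chaining, as in Cesa-Bianchi and Lugosi (2001). Cover the parameter set by $\exp(Cn^{1/3})$ balls of radius $n^{-1/3}$ for the norm $|\theta|+\|\alpha\|_2$. On the ball with center $P_l$, change the measure to $P_l^n$. The log likelihood ratios relative to $P_l$ have nonpositive $P_l$-means. So (5.1), with $u=1$, bounds the contribution of the ball to $\mathrm E_P\mathrm{LR}_n$ by $\exp(Cn^{1/3})$.

The log likelihoods form a bounded Glivenko–Cantelli class, which gives the second part of (1.6). It also gives (A2), because uniform deviations of fixed size are exponentially rare, and the Kullback–Leibler divergence from $P_0$ is at least

$$c\,\mathrm E\big((\theta-\theta_0)^TZ+(\alpha-\alpha_0)(Y)\big)^2\ge c|\theta-\theta_0|^2.$$

*The submodel.* With $\alpha_t=\alpha_0+g_t$, equation (2.1) becomes

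$$\mathrm E_{Q_t}\big[\psi'(\Delta,\theta_0^TZ+\alpha_0(y))\mid Y=y\big]=0.$$

This is a scalar equation for $g_t(y)$. At $t=0$ and $g_t(y)=0$, its derivative in $g_t(y)$ is $\mathrm E[\psi'^2\mid Y=y]\ge c$. The equation and its derivatives are Lipschitz in $y$. So there is a solution whose derivatives in $t$ are uniformly bounded and Lipschitz in $y$, and $g_t$ has Lipschitz norm $O(|t|)$. The information is at least $c\,\mathrm E\,\mathrm{cov}(Z\mid Y)$, and (A1) follows.

Extend $g_t\circ\alpha_0^{-1}$ linearly outside the range of $\alpha_0$, so that it vanishes at $\pm M$, and add the identity. The result $F_t$ is an increasing bijection of $[-M,M]$, with slopes $1+O(|t|)$ and $F_t\circ\alpha_0=\alpha_t$. We take $T_t\alpha=F_t\circ\alpha$.

*The sandwich.* Put

$$f_{t,\alpha}=\log\frac{\mathrm l(\theta_0+t,T_t\alpha)}{\mathrm l(\theta_0+t,\alpha_t)},\qquad e_{t,\alpha}=\frac{f_{t,\alpha}-f_{0,\alpha}}{|t|}=\frac{\lambda_t(\alpha)-\lambda_t(\alpha_0)}{|t|}.$$

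These functions are uniformly Lipschitz in $\alpha(Y)$ and in $(|t|,t/|t|)$, and they vanish at $\alpha=\alpha_0$. So (5.1) applies to them.

Given $Y$, the $Q_t$-means of $f_{t,\alpha}$ and $f_{0,\alpha}$ have no linear term in $(T_t\alpha-\alpha_t)(Y)$ and $(\alpha-\alpha_0)(Y)$, respectively. These two increments have ratio $1+O(|t|)$, and the corresponding second derivatives differ by $O(|t|)$. Therefore

$$\max(Q_tf_{t,\alpha},Q_tf_{0,\alpha})\le-4c_7\|\alpha-\alpha_0\|_2^2,\qquad |Q_te_{t,\alpha}|\le C\|\alpha-\alpha_0\|_2^2.\tag{5.2}$$

Define

$$\Gamma_{n,t}=n\sup\big\{|(\mathbb P_n-Q_t)f|-c_7\|\alpha-\alpha_0\|_2^2\big\},$$

where the supremum is over all $\alpha$, all small $t'$, and $f\in\{f_{t',\alpha},e_{t',\alpha}\}$. All these functions satisfy $|(Q_{t'}-Q_t)f|\le C|t'-t|\,\|\alpha-\alpha_0\|_2$, and hence

$$|(\mathbb P_n-Q_{t'})f|\le2c_7\|\alpha-\alpha_0\|_2^2+\Gamma_{n,t}/n+C|t'-t|^2.\tag{5.3}$$

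For $\alpha=\hat\alpha_0$ we have $\mathbb P_nf_{0,\alpha}\ge0$. For $\alpha=T_{t'}^{-1}\hat\alpha_{t'}$ we have $\mathbb P_nf_{t',\alpha}\ge0$. In either case, (5.2)–(5.3) bound first $\|\alpha-\alpha_0\|_2^2$, and then $|\mathbb P_ne_{t',\alpha}|$, by $C(\Gamma_{n,t}/n+|t'-t|^2)$. Now (2.2) gives (3.1).

Apply (5.1) with $r=jn^{-1/3}$. For small fixed $u$,

$$\mathrm E_{Q_t}e^{u\Gamma_{n,t}}\le\sum_{j\ge1}\exp\Big(n^{1/3}\big[Cu\sqrt j+Cu^2j^2-uc_7(j-1)^2\big]\Big)\le e^{Cn^{1/3}}.$$

The variable $\Gamma_{n,t}$ is at most the sum of its analogues for the three blocks, to each of which this bound applies. It is therefore of size $n^{1/3}$, and Theorem 3.1 completes the proof. ∎

## 6. DISCUSSION

The quadratic expansion cannot distinguish the likelihood ratio test from its quadratic approximations. The results above give a reason to prefer it in the models considered. Its chi-squared calibration survives at very small levels, and its $p$-values decay at the best possible exponential rate under fixed alternatives.

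Two of the orders cannot be improved within the class of Section 4. Adjoin to a censored survival time an independent coin toss with success probability $\theta$. The profile likelihood ratio is then the binomial one. The distribution of $r_n$ has atoms of order $n^{-1/2}$, so $\epsilon_n$ cannot be $o(n^{-1/2})$. Also, $\mathrm E\,\mathrm{LR}_n$ is of order $\sqrt n$, so polynomial growth in (1.5) is unavoidable. We have not determined whether the logarithm in $\epsilon_n'$, or the exponent $1/6$ for current status data, is necessary. The lower bound in (1.3) cannot extend to all $y$, because $r_n\le C\sqrt n$ in these models.

Our constants are not explicit, so Corollary 1.2 gives the order of a valid threshold and not a numerical one. Boundedness of the scores is used throughout. For this reason, the missing covariate model with normal errors and the exponential mixture model of Murphy and Van der Vaart (2000) are not covered. For mixtures it is also unclear when (2.1) has a solution within the model.
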